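# A Factor of π²/4: The Sharp Limit on Improving the Reversible Heun Method under High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The reversible Heun method (Kidger et al., 2021) solves a Stratonovich SDE with one vector field evaluation per step, where Heun's method uses two. We ask how much further the count can fall, when one evaluation returns the drift and the whole diffusion matrix at one point. First, we show that the same solver becomes more accurate when given suitably correlated increments. For smooth vector fields with bounded derivatives and non-commutative noise, the number of evaluations needed for a small mean square error at the final time falls by a factor arbitrarily close to $\pi^2/4\approx2.47$. Algebraic reversibility is retained. Second, we prove that no solver beats this factor in the worst case, when the noise dimension $w$ is much larger than the number of evaluations $N$ and the state dimension is unrestricted. The lower bound holds in Wasserstein distance. It covers adaptive randomised solvers that know the entire Brownian path and use automatic differentiation. Third, for $C^2$ vector fields with dimension-free bounds and every $w\ge7$, we show that the optimal worst-case error is of order $\min(N^{-1/2},\sqrt w/N)$, when functionals of the Brownian path are free.

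## 1 Introduction

**The cost of a solve.** In a Neural SDE the drift and diffusion are neural networks [1, 2]. One pass through the networks returns all the vector fields at one point. The number of passes is the usual measure of a solver's cost.

**The reversible Heun method.** Kidger, Foster, Li and Lyons [3] introduced a Stratonovich solver of strong order $1/2$ that makes one pass per step. Its steps can be undone in closed form, which gives exact gradients without storing the trajectory. A step must look at the vector fields at least once, so it may seem that nothing more can be saved. However, the relevant quantity is the number of passes needed for a given accuracy.

**Known barriers.** Order $1/2$ is optimal for solvers that see $N$ values of the Brownian path [4], or $N$ linear functionals of it [5]. These results limit information about the noise. They do not limit a solver that is given Lévy areas. They also do not apply to approximation in law, where orders near one are possible in fixed dimension [6, 7]. For a Neural SDE the noise is cheap and the law is the object of interest, so a different barrier is needed.

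### 1.1 Contributions

First, we introduce the *Fourier polygon*, a replacement for the Brownian increments given to the reversible Heun method. For smooth equations it lowers the leading term of the mean square error from $V/(4N)$ to $\kappa V/N$, with $\kappa$ arbitrarily close to $1/\pi^2$. Here $V$ measures the non-commutativity of the noise. The remainder is bounded independently of dimension.

Next, we prove that $1/\pi^2$ is the best worst-case constant for any solver as $N\to\infty$ and $w/N\to\infty$, with no restriction on the state dimension. In this regime algebraic reversibility therefore costs nothing, and exact Lévy areas give no advantage.

Finally, for $C^2$ equations we find the optimal worst-case error up to absolute constants, for all $N\ge1$ and $w\ge7$. Order $1/2$ remains optimal until $N$ is comparable to $w$.

## 2 Background

### 2.1 Equations

We consider
$$\mathrm dY_t=f(Y_t)\,\mathrm dt+\sum_{j=1}^w g_j(Y_t)\circ\mathrm dW^j_t,\qquad Y_0=y_0\in\mathbb R^e,\quad t\in[0,1].\tag{1}$$
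Write $g=(g_1,\dots,g_w)$ and $g_0=f$. Using operator norms for derivatives, set
$$\|(f,g)\|_k=\Big(\sum_{j=0}^w\sup_y\|D^kg_j(y)\|^2\Big)^{1/2}.$$
For a sequence $\Lambda=(\Lambda_k)_{k\ge0}$, let $\mathcal S_w(\Lambda)$ be the class of smooth equations with $\|(f,g)\|_k\le\Lambda_k$ for all $k$. The state dimension $e$ is arbitrary.

Let $J_{s,t}=\partial Y_t/\partial Y_s$ be the Jacobian of the flow, and let $[g_i,g_j]=Dg_j\,g_i-Dg_i\,g_j$. The error constants involve
$$V=\int_0^1\sum_{1\le i<j\le w}\mathbb E\big|J_{t,1}[g_i,g_j](Y_t)\big|^2\,\mathrm dt .$$
We call the noise non-commutative when $V>0$.

### 2.2 Solvers and their cost

A *solver* is a measurable procedure that is given $w$, $e$, $y_0$, the whole path $W$, and independent randomness. It learns about the equation through at most $N$ adaptively chosen *calls*. Each call returns one of:

- a value $(g_j(y))_{0\le j\le w}$;
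- a Jacobian–vector product $(Dg_j(y)v)_{0\le j\le w}$;
- a vector–Jacobian product $(Dg_j(y)^\top u_j)_{0\le j\le w}$.

All other computation is free. The solver outputs $\widehat Y$. Its *strong error* is $(\mathbb E|\widehat Y-Y_1|^2)^{1/2}$. Its *Wasserstein error* is the 1-Wasserstein distance between the laws of $\widehat Y$ and $Y_1$, and is at most the strong error. Our upper bounds concern strong error and use only values. Our lower bounds concern Wasserstein error and allow all three kinds of call.

### 2.3 Lévy area

Write $x\wedge y=x\otimes y-y\otimes x$, and define
$$a_k=\sqrt2\int_0^1\cos(2\pi kt)\,\mathrm dW_t,\qquad b_k=\sqrt2\int_0^1\sin(2\pi kt)\,\mathrm dW_t,\qquad H=\sum_{k\ge1}\frac{b_k}{\sqrt2\,\pi k}.$$
The vectors $W_1,a_1,b_1,a_2,\dots$ are independent standard Gaussians. The vector $H=\int_0^1(W_t-tW_1)\,\mathrm dt$ is the space-time Lévy area. The classical Fourier expansion [8] reads
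$$S:=\int_0^1W_t\otimes\circ\,\mathrm dW_t=\tfrac12W_1\otimes W_1+H\wedge W_1+\sum_{k\ge1}\frac{a_k\wedge b_k}{2\pi k}.\tag{2}$$
Truncating it at $m$ Gaussian vectors leaves variance asymptotic to $1/(\pi^2m)$ in each off-diagonal entry; see [5, 9]. So our constant is familiar as a cost in random variables. We show that it is also the optimal cost in vector field evaluations.

### 2.4 Alternative approaches

Replacing Brownian motion by a polygon with prescribed iterated integrals is the idea behind cubature [10] and the splitting methods of Foster, dos Reis and Strange [11]. The closest solver to ours is SPaRK [12], which uses $H$ and three evaluations per step. Multiplying evaluations per step by the variance of the missed area gives $2\cdot\frac14$ for Heun's method, $3\cdot\frac1{12}$ for SPaRK, and $1\cdot\frac14$ for reversible Heun. Later work on reversibility, such as [13, 14], has concentrated on stability, ODE order and diffusion models.

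Rößler's order one methods [15, 16] evaluate each column $g_j$ only a few times per step, but at different points for different $j$. In our model they make order $w$ calls per step.

Sharp constants are known for scalar equations when evaluations of $W$ are counted [17]. The scalar lower bounds of [18] count evaluations of both the coefficients and $W$. Query lower bounds for diffusion models [19] concern sampling from approximate scores, which is a different problem.

## 3 Reversible Heun along a Fourier polygon

**Solver.** We use the method of [3] unchanged. Start from $z_0=\widehat z_0=y_0$. Given increments $\Delta_l\in\mathbb R^w$, put $F_l(y)=f(y)/N+g(y)\Delta_l$ and iterate
$$\widehat z_l=2z_{l-1}-\widehat z_{l-1}+F_l(\widehat z_{l-1}),\qquad z_l=z_{l-1}+\tfrac12\big(F_l(\widehat z_{l-1})+F_l(\widehat z_l)\big).\tag{3}$$
Taking $N$ steps costs $N+1$ evaluations. Ordinarily $\Delta_l=W_{l/N}-W_{(l-1)/N}$.

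**Increments.** Fix an even block length $m$. For $1\le k<m/2$, let $\theta_k=2\pi k/m$ and $c_k=(\pi km\sin\theta_k)^{-1/2}$. The Fourier polygon of $W$ on $[0,1]$ has vertices $P_l=\frac lmW_1+H+\beta_l$ for $0\le l\le m$, where
$$\beta_l=\sum_{k<m/2}c_k\big(a_k\sin l\theta_k-b_k\cos l\theta_k\big)+(-1)^l\Big(\sum_{k<m/2}c_kb_k-H\Big).\tag{4}$$
Thus $P_0=0$ and $P_m=W_1$.

Divide time into blocks of length $\tau=m/N$. On each block, form the polygon of the rescaled Brownian motion, and use the increments $\sqrt\tau\,(P_l-P_{l-1})$ in (3). For $m=2$ these are simply
$$\sqrt\tau\,\big(\tfrac12W_1+2H\big)\quad\text{and}\quad\sqrt\tau\,\big(\tfrac12W_1-2H\big).$$

**Algebraic reversibility.** The inverse of (3) does not depend on how the increments were produced, so the backward pass and exact gradients of [3] carry over. A block uses $m$ independent Gaussian vectors: $W_1$, the $a_k$ and $b_k$ in (4), and the rest of $H$. This is one per step, as before. They can be regenerated from a seed indexed by the block.

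**Convergence of the solver.** Define
$$\kappa_m=\frac m{2\pi^2}\sum_{k\ge m/2}\frac1{k^2}\ \le\ \frac1{\pi^2}\cdot\frac m{m-1}.$$

> **Theorem 1.** Fix $\Lambda$ and an even $m$. There is a constant $C$, depending only on $\Lambda$ and $m$, such that for every $w$, every equation in $\mathcal S_w(\Lambda)$ and every multiple $N$ of $m$, the method (3) along the Fourier polygon satisfies
> $$\Big|\,\mathbb E|z_N-Y_1|^2-\frac{\kappa_mV}N\Big|\le CN^{-3/2}.$$
> With ordinary increments and $N$ even, the same holds with $1/4$ in place of $\kappa_m$.

For every such equation with $V>0$, the asymptotic saving in evaluations is therefore $1/(4\kappa_m)$.

| Increments | Ordinary | $m=2$ | $m=4$ | $m=8$ | $m=16$ | $m\to\infty$ |
|---|---|---|---|---|---|---|
| Error constant | $1/4$ | $1/6$ | 0.1307 | 0.1150 | 0.1079 | $1/\pi^2$ |
| Saving | 1 | 1.5 | 1.91 | 2.17 | 2.32 | $\pi^2/4$ |

The proof, in Appendix A, rests on two properties of the polygon. It reproduces the terms of (2) with $k<m/2$ using only $m$ sides. In addition, its odd and even sides carry the same total variance, which keeps $z$ and $\widehat z$ close. Without this balance the method can converge to the wrong limit (Remark A.7).

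## 4 A lower bound for all solvers

> **Theorem 2.** There is a sequence $\Lambda^*$ with the following property. For every $\epsilon>0$ there is $K$ such that, if $N\ge K$ and $w\ge KN$, every solver making $N$ calls has Wasserstein error at least
> $$\frac{1-\epsilon}{\pi\sqrt N}$$
> on some equation in $\mathcal S_w(\Lambda^*)$ with $V\le1$.

**The hard equation.** We use an equation that computes the matrix $S/w$ and stores it in unknown directions of a large state space. One call reveals where the matrices $x\otimes\mathbb R^w$ are stored, for one vector $x$. After $N$ calls the solver can, in effect, only write down a matrix of rank $N$. Hiding directions by a random rotation is a standard device in optimisation lower bounds [20, 21].

When $w$ is large, the leading Fourier coefficients in (2) are nearly orthogonal. Apart from a term of rank two, $S/w$ then has leading singular values close to $1/(2\pi k)$, each taken twice. Its squared distance from rank $N$ is about $1/(\pi^2N)$. See Appendix B.

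**The sharp constant.** The two theorems match because the remainder in Theorem 1 does not depend on $w$ or $e$.

> **Corollary 3.** Fix $\Lambda\ge\Lambda^*$, and consider the equations in $\mathcal S_w(\Lambda)$ with $V\le1$. As $N\to\infty$ and $w/N\to\infty$, the least worst-case error with $N$ calls is $(1+o(1))/(\pi\sqrt N)$, for both strong and Wasserstein error. The ordinary reversible Heun method, with an even number $N$ of steps, has worst-case strong error $(1+o(1))/(2\sqrt N)$.

*Proof.* Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with the largest multiple of $m$ below $N$, take the limit, and then let $m\to\infty$. The last claim follows from Theorem 1, since the equations of Appendix B.2 have $V\to1$. ∎

## 5 Solvers for a given noise dimension

When $N$ is much larger than $w$, a solver can afford to learn all the derivatives $Dg_j\,g_i$. Doing so at every step of the Milstein method leaves about $N/w$ steps. It is better to reuse them.

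> **Theorem 4.** There are absolute constants $c,C>0$ such that the following holds for all $w\ge7$ and $N\ge1$. Consider the equations (1), of any state dimension, with $C^2$ vector fields and $\|(f,g)\|_k\le1$ for $k=0,1,2$. The least worst-case error with $N$ calls, strong or Wasserstein, lies between
> $$c\,\min\big(N^{-1/2},\sqrt w/N\big)\quad\text{and}\quad C\,\min\big(N^{-1/2},\sqrt w/N\big).$$

**Upper bound.** We refresh the derivatives once every $w$ steps, as is done with lazy Hessians in optimisation [22]. Stale derivatives would bias the Itô correction. We remove the bias using a random trace estimate [23] taken at a random time in the step [24].

**Lower bound.** We place many small copies of the hard equation in disjoint cubes, and let a three-dimensional Brownian motion visit them. A call helps with only one copy, and each copy needs order $\min(w,N)$ calls. Both proofs are in Appendix C.

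## 6 Discussion

### 6.1 Limitations

The lower bounds are worst-case statements about black-box vector fields, and the hard equations have large state dimension. They do not prevent gains on structured equations, or in cost models where one column of $g$ is $w$ times cheaper than the whole matrix.

Theorem 1 holds in every dimension, but its constant is shown to be optimal only when $w\gg N$. Its remainder depends on $m$, and we report no experiments on the best $m$ for moderate $N$. The solver of Theorem 4 uses exact iterated integrals and stores $w^2$ vectors. We do not claim that it is reversible.

## 7 Conclusion

Changing only its increments lets the reversible Heun method reach a small error on smooth non-commutative equations with almost $\pi^2/4$ times fewer evaluations. In the worst case under high-dimensional noise, no solver improves on this factor.

## References

[1] X. Li, T.-K. L. Wong, R. T. Q. Chen, D. Duvenaud. Scalable gradients for stochastic differential equations. AISTATS, 2020.

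[2] P. Kidger, J. Foster, X. Li, H. Oberhauser, T. Lyons. Neural SDEs as infinite-dimensional GANs. ICML, 2021.

[3] P. Kidger, J. Foster, X. Li, T. Lyons. Efficient and accurate gradients for Neural SDEs. NeurIPS, 2021. arXiv:2105.13493.

[4] J. M. C. Clark, R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.

[5] A. S. Dickinson. Optimal approximation of the second iterated integral of Brownian motion. *Stoch. Anal. Appl.*, 2007.

[6] A. M. Davie. KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications*, Springer, 2014.

[7] G. Flint, T. Lyons. Pathwise approximation of SDEs by coupling piecewise abelian rough paths. Preprint, 2015.

[8] P. E. Kloeden, E. Platen, I. W. Wright. The approximation of multiple stochastic integrals. *Stoch. Anal. Appl.*, 1992.

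[9] J. Foster, K. Habermann. Brownian bridge expansions for Lévy area approximations and particular values of the Riemann zeta function. *Combin. Probab. Comput.*, 2023.

[10] T. Lyons, N. Victoir. Cubature on Wiener space. *Proc. R. Soc. A*, 2004.

[11] J. Foster, G. dos Reis, C. Strange. High order splitting methods for SDEs satisfying a commutativity condition. arXiv:2210.17543.

[12] J. Foster, A. Jelinčič. On the convergence of adaptive approximations for stochastic differential equations. arXiv:2311.14201.

[13] S. McCallum, J. Foster. Efficient, accurate and stable gradients for Neural ODEs. arXiv:2410.11648.

[14] Z. W. Blasingame, C. Liu. Rex: a family of reversible exponential (stochastic) Runge–Kutta solvers. arXiv:2502.08834.

[15] A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM J. Numer. Anal.*, 2010.

[16] A. Rößler. A class of stochastic Runge–Kutta methods for stochastic differential equations converging with order 1 in $L^p$-norm. arXiv:2506.22657.

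[17] T. Müller-Gronbach. Optimal pointwise approximation of SDEs based on Brownian motion at discrete points. *Ann. Appl. Probab.*, 2004.

[18] P. M. Morkisz, P. Przybyłowicz. Randomized derivative-free Milstein algorithm for efficient approximation of solutions of SDEs under noisy information. arXiv:1912.06865.

[19] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[20] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[22] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

[23] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1989.

[24] R. Kruse, Y. Wu. A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients. *Discrete Contin. Dyn. Syst. B*, 2019.

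[25] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[26] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

## A Error analysis of the polygon method

### A.1 Notation and definitions

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|_p$ for the $L^p$ norm, with $2\le p<\infty$. For random variables, $O(\cdot)$ is meant in every $L^p$. Constants may depend on $p$, on $\Lambda$ and on the pattern of Section A.2, but never on $w$ or $e$. We use the Burkholder–Davis–Gundy (BDG) inequalities for Hilbert spaces, whose constants are dimension-free.

For a $w\times w$ matrix $M$, set
$$\mathcal G(y)[M]=\sum_{i,j}M_{ij}\,Dg_j(y)g_i(y),\qquad|\mathcal G(y)|^2=\sum_{i,j}|Dg_j(y)g_i(y)|^2.$$
Then $\mathcal G$ is bounded and Lipschitz in this norm. By Cauchy–Schwarz, the Itô drift $\bar f=f+\frac12\mathcal G[I]$ is bounded with bounded derivatives.

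Let $\tau=1/n$ and $t_k=k\tau$, and let $\mathbb E_k$ be conditional expectation at time $t_k$. Write $\Delta W_k=W_{t_{k+1}}-W_{t_k}$ and $J_k=J_{t_k,t_{k+1}}$. A subscript $k$ on a functional such as $S$ means that it is applied to the rescaled Brownian motion on $[t_k,t_{k+1}]$.

Call a term $r_k$ *negligible* if it is known at time $t_{k+1}$, with $r_k=O(\tau^{3/2})$ and $\mathbb E_kr_k=O(\tau^2)$.

**Lemma A.1.** Let $(x_k)$ be adapted with $x_0=0$, and let $\beta\ge0$. Suppose that
$$\|\mathbb E_k(x_{k+1}-x_k)\|_p\le C\tau(\|x_k\|_p+\beta),\qquad\|x_{k+1}-x_k\|_p\le C\sqrt\tau(\|x_k\|_p+\beta).$$
Then $\max_{k\le n}\|x_k\|_p\le C'\beta$.

*Proof.* Split $x_k$ into its predictable and martingale parts. The BDG and Minkowski inequalities give $\|x_k\|_p^2\le C''\tau\sum_{i<k}(\|x_i\|_p^2+\beta^2)$. Apply Grönwall's inequality. ∎

**Lemma A.2 (Expansions of the exact flow).**

(a) $Y_{t_{k+1}}=Y_{t_k}+g(Y_{t_k})\Delta W_k+\tau f(Y_{t_k})+\tau\mathcal G(Y_{t_k})[S_k]$, up to a negligible term.

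(b) If $\eta=O(\sqrt\tau)$ is known at time $t_k$, then $J_k\eta=\eta+\sum_jDg_j(Y_{t_k})\eta\,\Delta W_k^j+\tau D\bar f(Y_{t_k})\eta$, up to a negligible term.

(c) In operator norm, $Q_t(y)=\mathbb E[J_{t,1}^\top J_{t,1}\mid Y_t=y]$ is bounded, Lipschitz in $y$, and $\frac12$-Hölder in $t$.

*Proof.* The remainder in (a) is
$$\int_{t_k}^{t_{k+1}}\big(\bar f(Y_t)-\bar f(Y_{t_k})\big)\mathrm dt+\sum_j\int_{t_k}^{t_{k+1}}\big(g_j(Y_t)-g_j(Y_{t_k})-Dg_j(Y_{t_k})g(Y_{t_k})(W_t-W_{t_k})\big)\mathrm dW^j_t.$$
The first integrand is $O(\sqrt\tau)$, and has conditional mean $O(\tau)$ by Itô's formula. The second is $O(\tau)$ in Hilbert–Schmidt norm by Taylor's theorem.

For (b), use $\mathrm dJ=D\bar f(Y)J\,\mathrm dt+\sum_jDg_j(Y)J\,\mathrm dW^j$. Freezing the integrands for $J\eta$ at time $t_k$ changes them by $O(\tau)$.

For (c), let $J^y_t$ be the Jacobian after time $t$ started from $y$, and let $v$ be a unit vector. By BDG and Grönwall, $\|J^y_tv\|_p\le C$ and $\|J^y_tv-J^{y'}_sv\|_2\le C(|y-y'|+|t-s|^{1/2})$. Now use $\langle v,Q_t(y)v\rangle=\|J^y_{1-t}v\|_2^2$. ∎

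### A.2 Balanced patterns

A *balanced pattern* is an even number $m$ of vectors $\gamma_l=\int_0^1\phi_l\,\mathrm dW$, with deterministic scalar $\phi_l\in L^2[0,1]$, such that
$$\sum_l\phi_l=1,\qquad\sum_l(-1)^l\int_0^1\phi_l^2\,\mathrm dt=0.$$
The polygon with these sides has iterated integral
$$\widehat S=\sum_{l'<l}\gamma_{l'}\otimes\gamma_l+\tfrac12\sum_l\gamma_l\otimes\gamma_l .$$
Its symmetric part is $\frac12W_1\otimes W_1$, so $R=\widehat S-S$ is antisymmetric. Let $\sigma^2=\mathbb ER_{12}^2$. We use three facts.

First, $\mathbb E[R\mid W_1]=0$. Indeed, this antisymmetric matrix commutes with every reflection that fixes $W_1$. It therefore vanishes on $W_1^\perp$, and hence everywhere. In particular $\mathbb E\widehat S=I/2$.

Second, the entries $R_{ij}$ with $i<j$ are uncorrelated and have variance $\sigma^2$. This follows by permuting the coordinates of $W$ and changing their signs.

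Third, for $M=R$ or $M=\widehat S-I/2$, and any vectors $x_{ij}$,
$$\Big\|\sum_{i,j}M_{ij}x_{ij}\Big\|_p\le C\Big(\sum_{i,j}|x_{ij}|^2\Big)^{1/2}.\tag{5}$$
For $p=2$ this holds because entries with different sets $\{i,j\}$ are uncorrelated. Gaussian hypercontractivity extends it to all $p$.

**Lemma A.3.** The sides of the Fourier polygon form a balanced pattern with $m\sigma^2=\kappa_m$. The ordinary increments over $[0,\frac12]$ and $[\frac12,1]$ form a balanced pattern with $m\sigma^2=1/4$.

*Proof.* The polygon is $tW_1+B(t)$, where $B$ interpolates the values $H+\beta_l$ linearly and vanishes at both ends. Since $\beta_l$ has mean zero over a period, $\int_0^1B\,\mathrm dt=H$. Integration by parts gives
$$\widehat S=\tfrac12W_1\otimes W_1+H\wedge W_1+\tfrac12\sum_{l=0}^{m-1}\beta_l\wedge\beta_{l+1}.$$
In the last sum, products of different frequencies cancel, and the alternating term contributes zero. Frequency $k$ contributes
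$$\tfrac m2c_k^2\sin\theta_k\;a_k\wedge b_k=\frac{a_k\wedge b_k}{2\pi k}.$$
By (2), $R=-\sum_{k\ge m/2}a_k\wedge b_k/(2\pi k)$. Thus $\sigma^2=\sum_{k\ge m/2}1/(2\pi^2k^2)$.

Next, $\gamma_l=W_1/m+\beta_l-\beta_{l-1}$, and $W_1$ is independent of $\beta$. Replacing every $a_k$ by $-a_k$ preserves the law and sends $\beta_l$ to $\beta_{m-l}$. Hence $\gamma_l$ and $\gamma_{m+1-l}$ have equal variance. Their indices have opposite parity, so the pattern is balanced.

For ordinary increments, $-R_{12}$ is the sum of two independent Lévy areas, each of variance $\frac14(\frac12)^2$. Thus $\sigma^2=1/8$ and $m=2$. ∎

### A.3 Dimension-free estimates within a block

The increments within a block are dependent, so martingale estimates do not apply there. We use Gaussian integration by parts instead.

Write $\gamma_l^j=\langle\nu_l,\xi^j\rangle$, where the $\nu_l\in\mathbb R^m$ are fixed and $\xi^1,\dots,\xi^w$ are independent standard Gaussians in $\mathbb R^m$. Call a smooth vector-valued function $F(\xi)$ *tame* if $\nabla_\xi^kF=O(1)$ in Hilbert–Schmidt norm for every $k\ge0$, uniformly in the dimensions and all parameters.

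**Lemma A.4.** Suppose that $F_0-y,F_1,\dots,F_r$ are tame, with $y$ deterministic and $r\ge0$. Put $U_j=D^rg_j(F_0)[F_1,\dots,F_r]$. Then $U_0$ and $\sum_{j\ge1}\gamma_l^jU_j$ are tame.

*Proof.* Fix $k$, and let $\lambda_j=\max_{s\le r+k+1}\sup\|D^sg_j\|$, so that $\sum_j\lambda_j^2\le C$. By the chain and product rules, a derivative of $U_j$ of order at most $k+1$ is a bounded number of terms. Each has norm at most $\lambda_j\prod_a|\nabla^{k_a}F_{i_a}|$, where $F_0$ appears only differentiated. By Hölder's inequality, the vector $(U_j)_{j\ge0}$ is tame.

Let $\partial_j=\langle\nu_l,\nabla_{\xi^j}\rangle$, and write
$$\sum_j\gamma_l^jU_j=\sum_j(\gamma_l^jU_j-\partial_jU_j)+\sum_j\partial_jU_j.$$
The first sum is the Gaussian divergence of $(\nu_l\otimes U_j)_j$. The divergence is bounded from the Gaussian Sobolev space $\mathbb D^{k+1,p}$ to $\mathbb D^{k,p}$, for Hilbert-valued functions, with norm depending only on $k$ and $p$ [25, Proposition 1.5.7]. So the first sum is tame.

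In each term of $\nabla^k\partial_jU_j$, exactly one factor carries $\partial_j$. Cauchy–Schwarz gives
$$\sum_j\lambda_j|\partial_j\nabla^{k_a}F_{i_a}|\le C|\nabla^{k_a+1}F_{i_a}|.$$
So the second sum is tame too. ∎

### A.4 Expansion of one block

From now on $z_k$ and $\widehat z_k$ denote the values after $k$ blocks, and $d_k=z_k-\widehat z_k$.

**Theorem A.5.** For any balanced pattern, $d_k=O(\sqrt\tau)$. Moreover, up to a negligible term,
$$z_{k+1}=z_k+g(z_k)\Delta W_k+\tau f(z_k)+\tau\mathcal G(z_k)[\widehat S_k].$$

*Proof.* Condition on the values $(z,d)$ at the start of a block. Put $\varepsilon=\sqrt\tau$, $u=z-d$, $v=z+d$ and $F_l=\varepsilon^2f/m+\varepsilon g\gamma_l$. Substitution shows that (3) is the sequence of assignments
$$\begin{aligned}l\text{ odd:}&\quad v\leftarrow v+F_l(u),\quad\text{then}\quad u\leftarrow u+F_l(v);\\ l\text{ even:}&\quad u\leftarrow u+F_l(v),\quad\text{then}\quad v\leftarrow v+F_l(u).\end{aligned}\tag{6}$$
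After each step $z=(u+v)/2$. The value $\widehat z$ is $v$ after odd steps and $u$ after even steps.

Apply Lemma A.4 inductively along (6). The changes in $u$ and $v$ are tame. So are all derivatives of $u$ and $v$ with respect to $\varepsilon$ and to the starting values in fixed unit directions. These bounds are uniform in $|\varepsilon|\le1$ and in the starting values.

We may therefore expand the final values $u^+,v^+$ in $\varepsilon$, with remainder $O(\varepsilon^4)$. The scheme is unchanged under $(\varepsilon,\xi)\mapsto(-\varepsilon,-\xi)$, so the odd coefficients have mean zero. Let $\gamma=\sum_l\gamma_l$ and $T=\frac12\sum_l(-1)^{l+1}\gamma_l\otimes\gamma_l$. To second order,
$$\begin{aligned}u^+&=u+\varepsilon g(v)\gamma+\varepsilon^2\Big(f(v)+\sum_{i,j}(\widehat S+T)_{ij}Dg_j(v)g_i(u)\Big)+\cdots,\\ v^+&=v+\varepsilon g(u)\gamma+\varepsilon^2\Big(f(u)+\sum_{i,j}(\widehat S-T)_{ij}Dg_j(u)g_i(v)\Big)+\cdots.\end{aligned}$$

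Balance gives $\mathbb ET=0$. The two $\varepsilon^2$ coefficients thus have means $A(u,v)$ and $A(v,u)$, where
$$A(u,v)=f(v)+\tfrac12\sum_jDg_j(v)g_j(u).$$
This function has bounded derivatives. The difference of the two means is $O(|d|)$. Their average is even in $d$, so it equals $\bar f(z)+O(|d|^2)$.

Subtracting the two expansions, $d^+-d$ is $O(\varepsilon|d|+\tau)$ and has mean $O(\tau|d|+\tau^2)$. Lemma A.1 with $\beta=\sqrt\tau$ gives $d_k=O(\sqrt\tau)$.

Averaging them, $z^+$ differs from the stated expression by $O(\varepsilon|d|^2+\tau|d|+\tau^{3/2})$. This difference has mean $O(\tau|d|^2+\tau^2)$. By the bound on $d_k$, it is negligible. ∎

### A.5 The global error

**Theorem A.6.** For any balanced pattern, $\mathbb E|z_n-Y_1|^2=\sigma^2\tau V+O(\tau^{3/2})$.

Since $\tau=m/N$, this and Lemma A.3 prove Theorem 1.

*Proof.* Let $\eta_k=z_k-Y_{t_k}$, and define
$$\delta_k=\tau\mathcal G(Y_{t_k})[R_k]=\tau\sum_{i<j}(R_k)_{ij}\,[g_i,g_j](Y_{t_k}).$$
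By Theorem A.5 and Lemma A.2(a), up to a negligible term,
$$\eta_{k+1}=\eta_k+\big(g(z_k)-g(Y_{t_k})\big)\Delta W_k+\tau\big(\bar f(z_k)-\bar f(Y_{t_k})\big)+\tau\big(\mathcal G(z_k)-\mathcal G(Y_{t_k})\big)[\widehat S_k-\tfrac12I]+\delta_k.$$
The last two terms are conditionally centred, and $\delta_k=O(\tau)$ by (5). Lemma A.1 gives $\eta_k=O(\sqrt\tau)$.

It follows that the fourth term is negligible. So are the errors from linearising the second and third terms in $\eta_k$. Lemma A.2(b) then gives
$$\eta_{k+1}=J_k\eta_k+\delta_k+r_k,\qquad r_k\text{ negligible}.$$

Set $q_k=\mathbb E\langle\eta_k,Q_{t_k}(Y_{t_k})\eta_k\rangle$, so that $q_0=0$ and $q_n=\mathbb E|\eta_n|^2$. Write $Q'=Q_{t_{k+1}}(Y_{t_{k+1}})$. The Markov property gives $\mathbb E\langle J_k\eta_k,Q'J_k\eta_k\rangle=q_k$. Hence
$$q_{k+1}-q_k=2\mathbb E\langle J_k\eta_k,Q'r_k\rangle+2\mathbb E\langle J_k\eta_k,Q'\delta_k\rangle+\mathbb E\langle\delta_k,Q'\delta_k\rangle+O(\tau^{5/2}).$$
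By Lemma A.2, each of the following replacements costs $O(\tau^{5/2})$.

- In the first term, replace $J_k\eta_k$ by $\eta_k$ and $Q'$ by $Q_{t_k}(Y_{t_k})$. What remains is $O(\tau^{5/2})$, since $\mathbb E_kr_k=O(\tau^2)$.
- In the second, replace $J_k\eta_k$ by $\eta_k+\sum_jDg_j(Y_{t_k})\eta_k\Delta W_k^j$, and $Y_{t_{k+1}}$ by $Y_{t_k}+g(Y_{t_k})\Delta W_k$. What remains is zero, since $\mathbb E[R\mid W_1]=0$.
- In the third, replace $Q'$ by $Q_{t_k}(Y_{t_k})$. What remains is $\sigma^2\tau^2$ times the integrand of $V$ at $t_k$.

That integrand is $\frac12$-Hölder by Lemma A.2(c). Summing over $k$ completes the proof. ∎

**Remark A.7.** Take $\mathrm dY=Y\circ\mathrm dW$ with $Y_0=1$. Use ordinary increments on steps whose lengths alternate between $\alpha\tau$ and $(1-\alpha)\tau$. Then (6) gives $\mathbb Eu^+=(1+\alpha\tau)u$ and $\mathbb Ev^+=(1+(1-\alpha)\tau)v$. The computed mean tends to $\frac12(\exp\alpha+\exp(1-\alpha))$. This equals the true mean $\exp\frac12$ only in the balanced case $\alpha=\frac12$.

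## B Proof of the sharp lower bound

Let $\operatorname{tail}_k(M)$ be the Hilbert–Schmidt distance from $M$ to the matrices of rank at most $k$. It is 1-Lipschitz in $M$. Its square is the sum of the squared singular values after the $k$ largest.

For an $s\times r$ standard Gaussian matrix $\Gamma$ with $r\le s$, we use the bounds [26, Theorem II.13]
$$\mathbb E\,s_{\min}(\Gamma)\ge\sqrt s-\sqrt r,\qquad\mathbb P\big(s_{\min}(\Gamma)\le\sqrt s-\sqrt r-t\big)\le\exp(-t^2/2).\tag{7}$$

### B.1 Hiding the output directions

Fix constant vectors $\alpha_j$ in a Euclidean space. Fix smooth maps $h_j$ from that space to $\mathbb R^{D_0}$, bounded with bounded derivatives. Let
$$X_t=\sum_j\alpha_jW_t^j,\qquad Z=\sum_j\int_0^1h_j(X_t)\circ\mathrm dW^j_t.$$
For $D\ge D_0$, regard $\mathbb R^{D_0}$ as a subspace of $\mathbb R^D$, with orthogonal projection $\Pi$. For an orthogonal map $U$ of $\mathbb R^D$, consider (1) with
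$$y_0=0,\qquad f=0,\qquad g_j(x,z)=(\alpha_j,Uh_j(x)).\tag{8}$$
Then $Y_1=(X_1,UZ)$. Neither the norms $\|(f,g)\|_k$ nor $V$ depend on $D$ or $U$.

Call $\operatorname{span}_j\{h_j(x)\}$ and $\operatorname{span}_j\{Dh_j(x)v\}$ *elementary* subspaces. Let $\mathcal A_N$ be the union of all sums of $N$ elementary subspaces.

**Lemma B.1.** For every solver making $N$ calls, the supremum over $D$ and $U$ of its Wasserstein error on (8) is at least $\mathbb E\operatorname{dist}(Z,\mathcal A_N)$.

*Proof.* Let $\delta$ be the supremum, which we may assume finite. Let $\widehat Z\in\mathbb R^D$ be the second component of the output. Then $\mathbb E|\widehat Z|\le\mathbb E|Z|+\delta$. Take $U$ Haar distributed and independent of the solver's inputs.

A value or Jacobian–vector call can be answered from $w$ *forward* products $Uu$, whose arguments span an elementary subspace. A vector–Jacobian call can be answered from $w$ *backward* products $U^\top u$. We reveal these products one at a time, and finish with the backward product $U^\top\widehat Z$.

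At each stage, let $\mathcal K$ be the span of the forward arguments and backward answers so far. The past determines $U$ on $\mathcal K$. By invariance of Haar measure and induction, $U$ is conditionally uniform among the orthogonal maps with that restriction.

So each backward product either leaves $\mathcal K$ unchanged, or adds a direction $r_i$ that is uniform on the unit sphere of $\mathcal K^\perp$. The $r_i$ are orthonormal. Put $\omega^2=\sum_i|\Pi r_i|^2$. For $D>Nw$,
$$\mathbb E\omega^2\le\frac{(Nw+1)D_0}{D-Nw}.$$

At the end, $U^\top\widehat Z=a+r$ with $a\in\mathcal A_N$ and $r\in\operatorname{span}\{r_i\}$. We have $|\Pi r|\le\omega|r|$ and $|(I-\Pi)r|\le|\widehat Z|$. When $\omega^2\le\frac12$, these give
$$\operatorname{dist}(\Pi U^\top\widehat Z,\mathcal A_N)\le\sqrt2\,\omega|\widehat Z|.$$
The same bound holds when $\omega^2>\frac12$, because $0\in\mathcal A_N$. This distance therefore tends to zero in probability as $D\to\infty$.

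For each $U$ and $T>0$, the function $(x,z)\mapsto\min(T,\operatorname{dist}(\Pi U^\top z,\mathcal A_N))$ is 1-Lipschitz. Compare its expectations under the two laws, average over $U$, and let $D\to\infty$. This gives $\delta\ge\mathbb E\min(T,\operatorname{dist}(Z,\mathcal A_N))$. Let $T\to\infty$. ∎

### B.2 Proof of Theorem 2

**The equation.** Fix a smooth function $\varrho$ with $0\le\varrho'\le1$, equal to $r$ for $r\le2$ and constant for $r\ge3$. Let $\chi(x)=\varrho(|x|)x/|x|$ on $\mathbb R^w$. This map is 1-Lipschitz and bounded. Since it is radial, its derivatives have bounds independent of $w$. Take
$$\alpha_j=\mathbf e_j/\sqrt w,\qquad h_j(x)=\chi(x)\otimes\mathbf e_j/\sqrt w.$$
Then (8) lies in $\mathcal S_w(\Lambda^*)$ for a fixed sequence $\Lambda^*$. Its brackets are
$$[g_i,g_j]=w^{-1}\big(0,\;U(D\chi\,\mathbf e_i\otimes\mathbf e_j-D\chi\,\mathbf e_j\otimes\mathbf e_i)\big).$$
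The flow Jacobian fixes these vectors, and each has squared norm at most $2/w^2$. So $V\le1$.

Let $\Omega_0=\{\sup_t|W_t|\le2\sqrt w\}$. Doob's inequality for $\exp(|W_t|^2/4)$ gives
$$\mathbb P(\Omega_0^c)\le2^{w/2}\exp(-w)\le\exp(-w/2).$$
On $\Omega_0$ the cutoff is inactive. Hence $V\ge(1-1/w)\mathbb P(\Omega_0)\to1$, and $Z=S/w$ on $\Omega_0$.

**Reduction to rank.** Each elementary subspace has the form $x\otimes\mathbb R^w$. Thus $\mathcal A_N$ consists of matrices of rank at most $N$. Since $\mathbb E|S|^2\le w^2$, Cauchy–Schwarz gives
$$\mathbb E\operatorname{dist}(Z,\mathcal A_N)\ge w^{-1}\mathbb E\operatorname{tail}_N(S)-\exp(-w/4).$$

**Singular values.** Let $L=\lceil\sqrt{Nw}\rceil$ and $\Gamma=(a_1,b_1,\dots,a_L,b_L)$. For large $K$ we have $N+5\le2L\le w$. We split (2) into three parts.

- The first two terms together have rank at most two.
- The terms with $k\le L$ sum to $\Gamma\Omega\Gamma^\top$, where $\Omega$ has singular values $1/(2\pi k)$ for $k\le L$, each taken twice.
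- The remaining terms have expected squared norm at most $w^2/(2\pi^2L)$.

Multiplying by the pseudoinverse of $\Gamma$ on both sides shows that $\operatorname{tail}_k(\Gamma\Omega\Gamma^\top)\ge s_{\min}(\Gamma)^2\operatorname{tail}_k(\Omega)$. Therefore
$$\mathbb E\operatorname{tail}_N(S)\ge\mathbb E\big[s_{\min}(\Gamma)^2\big]\operatorname{tail}_{N+2}(\Omega)-\frac w{\pi\sqrt{2L}}.$$
Moreover,
$$\operatorname{tail}_{N+2}(\Omega)^2\ge\sum_{k=\lceil N/2\rceil+2}^L\frac1{2\pi^2k^2}\ge\frac1{\pi^2}\Big(\frac1{N+5}-\frac1{2L}\Big).$$
Using (7), we obtain
$$\pi\sqrt N\;\mathbb E\operatorname{dist}(Z,\mathcal A_N)\ge\Big(1-\sqrt{\frac{2L}w}\Big)^2\sqrt{\frac N{N+5}-\frac N{2L}}-\sqrt{\frac N{2L}}-\pi\sqrt N\exp(-w/4).$$
The right side tends to one as $N\to\infty$ and $w/N\to\infty$. Lemma B.1 completes the proof. ∎

## C Proof of Theorem 4

In this appendix $c$ and $C$ are positive absolute constants, which may change from line to line.

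### C.1 Upper bound

Under the hypotheses of the theorem, $\bar f$ and $\mathcal G$ are bounded and Lipschitz with absolute constants. If $N<5$, output $y_0$. Otherwise let $n=\lfloor N/5\rfloor$ and $\tau=1/n$.

**The scheme.** Let $\mathcal G_k=\mathcal G(y_{w\lfloor k/w\rfloor})$ if $w\le n$, and $\mathcal G_k=0$ if $w>n$. At each step draw $s_k$ uniformly from $[t_k,t_{k+1}]$ and $\xi_k$ uniformly from $\{\pm1\}^w$, independently. Set
$$\begin{aligned}\widetilde y_k&=y_k+g(y_k)(W_{s_k}-W_{t_k}),\\ y_{k+1}&=y_k+\tau f(\widetilde y_k)+g(y_k)\Delta W_k+\tau\mathcal G_k[S_k]+\tfrac\tau2\big(\mathcal G(\widetilde y_k)-\mathcal G_k\big)[\xi_k\otimes\xi_k].\end{aligned}$$
A step needs the values at $y_k$ and $\widetilde y_k$, and one derivative at $\widetilde y_k$ in the direction $g(\widetilde y_k)\xi_k$. Each refresh of $\mathcal G_k$ needs $w$ directional derivatives. The total is at most $5n$ calls.

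**The error.** The update can be written as
$$y_{k+1}=y_k+\tau\bar f(\widetilde y_k)+g(y_k)\Delta W_k+\tau\mathcal G_k[S_k-\tfrac12I]+\tfrac\tau2\big(\mathcal G(\widetilde y_k)-\mathcal G_k\big)[\xi_k\otimes\xi_k-I].$$
The last three terms are conditionally centred. The bound (5) with $p=2$ holds for $S-\frac12I$ and for $\xi\otimes\xi-I$, for the same reason as before.

Let $\omega=\min(1,\sqrt{w\tau})$, so that $\omega\ge\sqrt\tau$. The increments of $y_k$ have conditional mean at most $C\tau$ and $L^2$ norm at most $C\sqrt\tau$. Hence $\mathcal G(y_k)-\mathcal G_k$ and $\mathcal G(\widetilde y_k)-\mathcal G_k$ have $L^2$ norm at most $C\omega$.

The estimate of the stochastic integral in Lemma A.2(a) uses only two derivatives. It gives
$$Y_{t_{k+1}}=Y_{t_k}+\int_{t_k}^{t_{k+1}}\bar f(Y_t)\,\mathrm dt+g(Y_{t_k})\Delta W_k+\tau\mathcal G(Y_{t_k})[S_k-\tfrac12I]+r_k,$$
with $\mathbb E_kr_k=0$ and $\|r_k\|_2\le C\tau^{3/2}$. For $\eta_k=y_k-Y_{t_k}$, it follows that
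$$\|\eta_{k+1}-\eta_k\|_2\le C\sqrt\tau\big(\|\eta_k\|_2+\sqrt\tau\,\omega\big).$$
Averaging over $s_k$ gives
$$\mathbb E_k(\eta_{k+1}-\eta_k)=\mathbb E_k\int_{t_k}^{t_{k+1}}\Big(\bar f\big(y_k+g(y_k)(W_t-W_{t_k})\big)-\bar f(Y_t)\Big)\mathrm dt,$$
which has $L^2$ norm at most $C\tau(\|\eta_k\|_2+\tau)$. Lemma A.1 now yields
$$\|\eta_n\|_2\le C\sqrt\tau\,\omega=C\min(\sqrt\tau,\sqrt w\,\tau).$$

**Removing derivatives.** Replace each directional derivative by $(g(y+\delta v)-g(y))/\delta$. This costs one new value and has error at most $\delta|v|^2/2$, where $|v|\le\sqrt w$. For $\delta$ small enough in terms of $w$ and $n$, each step changes by at most $\tau^2$ in $L^2$. The estimates above are unaffected. ∎

### C.2 Lower bound

**Parameters.** Let $s=\min(\lfloor(w-3)/2\rfloor,N+1)$ and $k=\max(1,\lfloor s/8\rfloor)$. Then $2k\le s$, and both $s$ and $k$ are comparable to $\min(w,N)$. An $s\times2k$ standard Gaussian matrix satisfies
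$$\mathbb P\big(s_{\min}(\Gamma)^2\ge cs\big)\ge\tfrac34.\tag{9}$$
For large $s$ this follows from (7). For the finitely many other $s$, it holds because $\Gamma$ almost surely has full rank.

Let $n\ge2$ be chosen later, and put $\tau=1/n$ and $\rho=\sqrt\tau$.

**The equation.** From the coordinates of $W$, take independent Brownian motions $\Theta,W',W''$ of dimensions $3,s,s$. In Section B.1, let $X=(\Theta,X')$ with $X'=W'/\sqrt s$.

Fix a smooth function $\psi$, supported in $(0,1)^3$ and equal to one on $[\frac14,\frac34]^3$. For $q\in\mathbb Z^3$, let $\psi_q(\theta)=\psi(\theta/\rho-q)$. Define the Gaussian feature map
$$\varphi(x)=\exp(-|x|^2/2)\,\big(x^{\otimes l}/\sqrt{l!}\big)_{l\ge0},\qquad\langle\varphi(x),\varphi(y)\rangle=\exp(-|x-y|^2/2).$$
Differentiating the kernel shows that the derivatives of $\varphi$ have bounds independent of $s$. To the $j$th coordinate of $W''$, attach the map
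$$h_j(\theta,x)=\frac{\rho^2}{\sqrt s}\Big(\psi_q(\theta)\,\varphi(x/\rho)\otimes\mathbf e_j\Big)_{q\in\mathbb Z^3}.$$
All other $h_j$ are zero. The factor $\rho^2$ ensures that the norms of orders $0,1,2$ are at most $C$. The target space is infinite-dimensional for now; we truncate it at the end.

By independence there is no Itô correction. So $Z=\tau s^{-1/2}(M_q)_q$, where
$$M_q=\int_0^1\psi_q(\Theta_t)\,\varphi(X'_t/\rho)\otimes\mathrm dW''_t.$$
An elementary subspace involves only one $q$, and consists of matrices of rank at most one. An element of $\mathcal A_N$ therefore has rank above $k$ in at most $N/k$ components. If $G$ indices $q$ satisfy $\operatorname{tail}_k(M_q)^2>c_1\tau$, then
$$\operatorname{dist}(Z,\mathcal A_N)^2\ge\frac{c_1\tau^3}s\Big(G-\frac Nk\Big).\tag{10}$$

**Good intervals.** For $1\le l<n$, let $I_l=[t_l,t_{l+1}]$ and $\widetilde X_t=(X'_t-X'_{t_l})/\rho$. Let $\lambda_{2k}$ denote the $2k$th largest eigenvalue. Call $I_l$ *good for $q$* if
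$$\psi_q(\Theta)=1\text{ on }I_l,\qquad\sup_{I_l}|\widetilde X|\le4,\qquad\lambda_{2k}\Big(\int_{I_l}\widetilde X\otimes\widetilde X\,\mathrm dt\Big)\ge\frac{c\tau}{k^2}.$$

The first condition holds for some $q$ with probability at least $c$, because $\Theta_{t_l}/\rho$ modulo $\mathbb Z^3$ has density bounded below. It is independent of the other two conditions. The second fails with probability at most $1/16$, by Doob's inequality. For the third, the Karhunen–Loève expansion writes the integral as
$$\frac\tau s\sum_{i\ge1}\frac{\zeta_i\otimes\zeta_i}{\pi^2(i-\frac12)^2},$$
with independent standard Gaussians $\zeta_i\in\mathbb R^s$. Keeping the first $2k$ terms and using (9), the third condition holds with probability at least $3/4$. So each interval is good for some $q$ with probability at least $c$.

**A good interval forces high rank.** Condition on $(\Theta,X')$, and suppose that $I_l$ is good for $q$. The $s$ columns of $M_q$ are independent centred Gaussians with covariance
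$$\Sigma_q\succeq\int_{I_l}\varphi(X'/\rho)\otimes\varphi(X'/\rho)\,\mathrm dt.$$
Since the kernel is translation invariant, the right side has the same nonzero eigenvalues as $\int_{I_l}\varphi(\widetilde X)\otimes\varphi(\widetilde X)\,\mathrm dt$. The compression of this operator to tensors of degree one is
$$\int_{I_l}\exp(-|\widetilde X|^2)\,\widetilde X\otimes\widetilde X\,\mathrm dt.$$
Hence $\lambda_{2k}(\Sigma_q)\ge c\tau/k^2$.

Project $M_q$ onto the top $2k$ eigenvectors of $\Sigma_q$ and apply (9). With conditional probability at least $3/4$, the $2k$th singular value of $M_q$ has square at least $c\tau s/k^2$. In that case $\operatorname{tail}_k(M_q)^2>c_1\tau$ for an absolute constant $c_1>0$.

**Counting cubes.** Let $A$ be the number of good intervals. Let $B$ be the number of pairs $(l,l')$ with $\Theta_{t_l}$ and $\Theta_{t_{l'}}$ in the same cube $\rho(q+[0,1)^3)$. Then $\mathbb EA\ge cn$, and
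$$\mathbb EB\le n+C\sum_{l\ne l'}|l-l'|^{-3/2}\le Cn.$$
At least $A^2/B$ distinct cubes have a good interval. By Cauchy–Schwarz, $\mathbb E[A^2/B]\ge(\mathbb EA)^2/\mathbb EB\ge cn$.

Let $G$ count those cubes that also satisfy $\operatorname{tail}_k(M_q)^2>c_1\tau$. Then $G\le n$ and $\mathbb EG\ge c_2n$ for an absolute $c_2>0$. So $\mathbb P(G\ge c_2n/2)\ge c_2/2$.

Choose $n=\max(2,\lceil4N/(c_2k)\rceil)$, which is at most $CN/s$. By (10),
$$\mathbb E\operatorname{dist}(Z,\mathcal A_N)\ge\frac c{n\sqrt s}\ge\frac{c\sqrt s}N.$$

**Truncation and scaling.** Project the $h_j$ onto finitely many cubes and tensor degrees. This does not increase their norms, and (10) still holds for the projected matrices. As the truncation is removed, each $\operatorname{tail}_k(M_q)$ converges to its original value. By Fatou's lemma, some finite truncation satisfies the last bound with half the constant.

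Finally, for a small absolute $\vartheta>0$, replace $\alpha_j$ by $\vartheta\alpha_j$ and $h_j(x)$ by $\vartheta^3h_j(x/\vartheta)$. This brings the norms of orders $0,1,2$ below one. It multiplies $Z$ by $\vartheta^3$ and leaves $\mathcal A_N$ unchanged. Lemma B.1 gives a worst-case Wasserstein error of at least $c\sqrt s/N$, which is at least $c\min(N^{-1/2},\sqrt w/N)$. ∎
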